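\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\boldsymbol{\epsilon}}

\title{Two Squares: A Short Convergence Proof for\\ SGD with Instance Shrinking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent can save updates by skipping instances whose gradients are small, but skipping makes the gradient estimate biased. Zhang, Yu and Dhillon showed that an $O(1/k)$ rate for $\mu$-strongly convex problems survives when the gradients are bounded by $G$ and step $k$ skips those of norm at most $G/k$. In this paper, we derive their bound, with the same constant, from one identity and one telescoping sum. The argument needs neither a separate estimate of the bias nor an induction on a guessed bound. It also shows that the mean squared distance to the optimum after $k$ steps is at most $G^2/(\mu^2k)$, so shrinking adds nothing to the leading constant. Like the original proof, ours needs the gradient bound to hold at the iterates. The original statement leaves this implicit, and we show that it is false otherwise.
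\end{abstract}

\section{Introduction}

Large models are usually trained by stochastic gradient descent (SGD), and late in training many sampled instances barely move the parameters. The AutoAssist framework of Zhang, Yu and Dhillon~\cite{zyd} filters out such instances, an operation they call \emph{instance shrinking}. Their main theorem~\cite[Theorem~1]{zyd} concerns a $\mu$-strongly convex objective whose minimizer $\w^*$ lies in a ball of radius $D$, on which all instance gradients have norm at most $G$. For step size $1/(\mu k)$ and shrinking threshold $G/k$, it gives
\begin{equation}\label{eq:zyd}
\E\|\w_k-\w^*\|^2\le\frac1k\max\Big(4D^2,\ \frac{G^2}{\mu^2}+\frac{4DG}{\mu}\Big).
\end{equation}

The proof in~\cite{zyd} treats the skipped gradient as a perturbation of vanilla SGD. It isolates a bias term, bounds it using the Cauchy--Schwarz inequality and the diameter of the ball, inserts the result into the SGD recursion, and verifies~\eqref{eq:zyd} by induction. Each step is thereby charged both for moving and for skipping, although it does only one of the two. We charge each step once. This paper makes three contributions.
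\begin{itemize}
\item We give a shorter proof of~\eqref{eq:zyd} for every $k\ge1$. Adding one square to the squared error removes the bias and makes the recursion telescope.
\item The same lines give $\E\|\w_{k+1}-\w^*\|^2\le G^2/(\mu^2k)$, which does not involve $D$.
\item We make explicit a hypothesis that the original proof uses, namely that the gradient bound holds at the iterates, and we show that it cannot be dropped.
\end{itemize}

\section{Related Work}

For unbiased SGD, the $O(1/k)$ bound on the mean squared distance is classical. Nemirovski et al.~\cite{njls} and Rakhlin et al.~\cite[Lemma~1]{rss} obtain it by an induction of the kind used in~\cite{zyd}. Telescoping with quadratic weights is a known alternative, used with other step sizes by Lacoste-Julien et al.~\cite[Section~3.2]{lsb} and Gower et al.~\cite[proof of Theorem~3.2]{gower}. Panagiotakopoulos and Tsampouka~\cite{pt} multiply the iterate of unprojected Pegasos~\cite{pegasos} by $\mu k$ and sum the increments of its squared norm, as in the analysis of the perceptron. Our rescaling and summation follow these works.

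Biased SGD has a large literature of its own. Ajalloeian and Stich~\cite{as} analyze general biased oracles for smooth objectives. Cherapanamjeri et al.~\cite[Lemma~6]{cdiz} allow a bias of order $1/k$ in projected SGD on strongly convex functions, with a tolerance that depends on the diameter of the feasible set. Absorbing an error term by completing a square, that is, by Young's inequality, is a standard device in this area.

Our contribution is the choice of the square. For instance shrinking, one choice turns the coefficient of the recursion into exactly $(k-1)^2$, while its cost fits inside the term $G^2$ that vanilla SGD already pays. We know of no earlier proof of~\eqref{eq:zyd} other than the one in~\cite{zyd}.

\section{Taken steps \textit{vs} skipped steps}

\subsection{The shrinking update}

We minimize $F(\w)=\frac1N\sum_{i=1}^Nf_i(\w)$ over $\R^n$, starting from a fixed point $\w_1$. At step $k\ge1$, an index $i_k$ is drawn uniformly from $\{1,\dots,N\}$, independently of the past. Its gradient is split into a skipped part $\e_k$ and a used part $\g_k$:
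\begin{equation}\label{eq:split}
\e_k=\nabla f_{i_k}(\w_k)\,\mathbf I\Big(\|\nabla f_{i_k}(\w_k)\|\le\frac Gk\Big),
\qquad
\g_k=\nabla f_{i_k}(\w_k)-\e_k .
\end{equation}
The update is
\begin{equation}\label{eq:update}
\w_{k+1}=\Pi\Big(\w_k-\frac{\g_k}{\mu k}\Big).
\end{equation}
Here $\Pi$ is either the identity, which is the rule stated in~\cite{zyd}, or the Euclidean projection onto $B_D=\{\w:\|\w\|\le D\}$, which is the Pegasos step cited there to motivate the assumptions. We treat both at once. For nonsmooth convex $f_i$, the symbol $\nabla f_i$ may denote a chosen subgradient, and $\nabla F$ the average of these choices.

\subsection{Two squares with the same cross term}

For any vectors $\y$ and $\vv$, the squares
\[
\|k\y-\vv\|^2\qquad\text{and}\qquad\|\y-k\vv\|^2
\]
have the same cross term $-2k\langle\vv,\y\rangle$. Let $\y$ be the rescaled error and $\vv$ the sampled gradient. A taken step produces the first square, whose cross term is the source of progress. A skipped step lacks that term, and adding the second square restores it. The threshold $G/k$ is exactly what keeps $\|k\vv\|\le G$ on such a step.

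\section{Theoretical Analysis}

We use the conditions on the objective given in~\cite{zyd}.

\begin{property}\label{prop}
The function $F$ is $\mu$-strongly convex, its minimizer $\w^*$ lies in $B_D$, and $\|\nabla f_i(\w)\|\le G$ for all $i$ and all $\w\in B_D$.
\end{property}

Strong convexity enters only through the standard inequality
\begin{equation}\label{eq:sc}
\langle\nabla F(\w),\w-\w^*\rangle\ge\mu\|\w-\w^*\|^2,
\end{equation}
which is the sum of the defining inequalities at $\w$ and at $\w^*$.

Property~\ref{prop} gives no upper bound on gradients outside $B_D$. The proof in~\cite{zyd} takes every iterate to lie in $B_D$: it uses both $\|\g_k\|\le G$ and $\|\w_k-\w^*\|\le2D$ at each step. We need only the weaker condition
\begin{equation}\label{eq:run}
\w_1\in B_D,\qquad\|\nabla f_{i_k}(\w_k)\|\le G\quad\text{almost surely for all }k.
\end{equation}
It holds whenever the iterates stay in $B_D$, and in particular for the projected method started in $B_D$. Section~\ref{sec:run} discusses the unprojected method.

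\begin{theorem}\label{thm}
Under Property~\ref{prop} and condition~\eqref{eq:run}, the iterates~\eqref{eq:split}--\eqref{eq:update} satisfy, for all $k\ge1$,
\[
\text{\rm(a)}\quad\E\|\w_{k+1}-\w^*\|^2\le\frac{G^2}{\mu^2k},
\qquad\quad
\text{\rm(b)}\quad\E\|\w_k-\w^*\|^2\le\frac1k\Big(\frac{G^2}{\mu^2}+\frac{4DG}{\mu}\Big).
\]
In particular, \eqref{eq:zyd} holds.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $\y_k=\mu(\w_k-\w^*)$ and $a_k=\E\|\y_k\|^2$. Since $\Pi$ does not increase the distance to $\w^*$, we have $k\|\y_{k+1}\|\le\|k\y_k-\g_k\|$. Square this and add a second square:
\begin{align*}
k^2\|\y_{k+1}\|^2&\le\|k\y_k-\g_k\|^2+\|\y_k-k\e_k\|^2\\
&=(k^2+1)\|\y_k\|^2-2k\langle\nabla f_{i_k}(\w_k),\y_k\rangle+\|\g_k\|^2+\|k\e_k\|^2 .
\end{align*}
The inner product has expectation $\E\langle\nabla F(\w_k),\y_k\rangle\ge a_k$, by~\eqref{eq:sc}. One of $\g_k$ and $k\e_k$ is zero, and the other has norm at most $G$. Hence
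\begin{equation}\label{eq:rec}
k^2a_{k+1}\le(k-1)^2a_k+G^2 .
\end{equation}
Summing gives $k^2a_{k+1}\le kG^2$, which is (a).

Part (b) only requires shifting the index. The first step is always skipped, so $\w_2=\w_1\in B_D$. Together with (a), this gives $a_1=a_2\le\min(G,2\mu D)^2\le2\mu DG$, which settles $k=1$. For $k\ge2$, summing~\eqref{eq:rec} over steps $2,\dots,k-1$ gives
\[
ka_k\le\frac{k(k-2)}{(k-1)^2}\,G^2+\frac{k}{(k-1)^2}\,a_2\le G^2+2a_2\le G^2+4\mu DG.\qedhere
\]
\end{proof}

For comparison, the recursion of~\cite{zyd} reads $k^2a_{k+1}\le k(k-2)a_k+G^2+4\mu DG$ in our notation. There the term $4\mu DG$ bounds the bias and is paid at every step, whereas here it appears once and accounts only for the starting point. Moreover, the coefficient $k(k-2)$ is negative at $k=1$, so the induction in~\cite{zyd} needs a further base case at $k=2$. Summing~\eqref{eq:rec} involves no condition on signs.

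The proof of (a) does not require every small gradient to be skipped. It applies unchanged to any rule, possibly randomized, that skips only gradients of norm at most $G/k$. For example, a nonnegative loss with $M$-Lipschitz gradient on $\R^n$ satisfies $0\le f_i(\w-\nabla f_i(\w)/M)\le f_i(\w)-\|\nabla f_i(\w)\|^2/(2M)$. For such losses, (a) therefore also holds for the cheaper rule that skips when $f_{i_k}(\w_k)\le G^2/(2Mk^2)$.

\section{The gradient bound without projection}\label{sec:run}

In this section, $\Pi$ is the identity.

\subsection{Regularized losses}

Condition~\eqref{eq:run} is automatic for the linear SVM problems that motivate~\cite{zyd}, by a known argument~\cite[Appendix~A]{lsb}. Let $f_i(\w)=\frac\mu2\|\w\|^2+\ell_i(\w)$, with $\ell_i$ convex and $R$-Lipschitz. Then $\|\mu\w^*\|\le R$, so Property~\ref{prop} holds for any $D\ge R/\mu$ with $G=\mu D+R$. Each step either leaves $\w_k$ unchanged or replaces it by
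\[
\Big(1-\frac1k\Big)\w_k+\frac1k\Big(-\frac{\nabla\ell_{i_k}(\w_k)}{\mu}\Big),
\]
a convex combination of $\w_k$ and a point of $B_D$. Thus a run started in $B_D$ stays there, and Theorem~\ref{thm} applies.

\subsection{A counterexample for general losses}

In general, Property~\ref{prop} and $\w_1\in B_D$ alone do not imply~\eqref{eq:zyd}. Take $N=1$ and $F(u,v)=6u^2+\frac12v^2$ on $\R^2$. Property~\ref{prop} holds with $\mu=D=1$, $G=12$ and $\w^*=\mathbf 0$. From $\w_1=(1,0)$, the first step is skipped and the next two are taken:
\[
\w_2=(1,0),\qquad\w_3=(-5,0),\qquad\w_4=(15,0).
\]
Then $\|\w_4-\w^*\|^2=225$, while the right side of~\eqref{eq:zyd} is $(144+48)/4=48$. So the theorem of~\cite{zyd} has to be read as its proof reads it, with the gradient bound in force at the iterates.

\section{Conclusions}

We have proved the convergence bound for SGD with instance shrinking by expanding two squares and summing over the steps. In this accounting a skipped step costs no more than a taken one, which gives the leading constant $G^2/\mu^2$ independently of the radius $D$. The argument covers the projected and unprojected updates together, as well as any shrinking rule that stays below the threshold $G/k$.

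\end{document}
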